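\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\T}{\mathsf{T}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\pe}{\mathbf{p}^{\epsilon s}}
\newcommand{\emax}{\epsilon_m^{\max}}

\begin{document}
\title{A Short Proof of the Utility Bounds for Learned Stackelberg Solutions in Energy Trading Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kampezidou, Romberg, Vamvoudakis and Mavris bounded the utility errors that arise when a demand-response aggregator sets prices against a recursive least squares model of its prosumers. In this note, these bounds are proved by comparing each optimizer involved with a single competitor. No Lyapunov function, transition matrix or external perturbation theorem is needed. The argument allows nonsmooth responses, gives finite-sample bounds with smaller constants, and requires no growth condition for the aggregator's bound. Examples show that two constants of the original statement must be corrected when the model is misspecified.
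\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{mall} producers and consumers of electricity (prosumers) reach the wholesale market through demand-response (DR) aggregators, which must choose prices without seeing their customers' private constraints. Kampezidou et al.\ \cite{KRVM} model this as a Stackelberg game in which the aggregator fits the total response by recursive least squares (RLS) and then prices against the fit. Their main result \cite[Theorem 2]{KRVM} bounds, for every player, the difference between the resulting utility and the equilibrium utility. This note gives a short, self-contained proof.

\emph{Related Work:} The proof in \cite{KRVM} has three stages. A Lyapunov computation in the manner of \cite{JJBA,BB} gives convergence of RLS without model error. A sum over transition matrices then accounts for that error. Finally, the perturbation of the aggregator's objective is differentiated, a lemma of Shapiro \cite{Sh} bounds the displacement of the optimal price, and all utility bounds are derived from this displacement. We know of no other proof. Recent work on learning DR prices, such as \cite{Ci,Ji}, analyzes different algorithms.

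The tools used here are known. The least squares characterization of RLS is classical (see \cite{BB}). The closest result to Theorem~\ref{thm:rls} is the single-output bound of Bako, Ndiaye and Blanco \cite[Theorem 1]{BNB}, who obtain the scalar case of inequality \eqref{eq:energy} by expanding a Lyapunov function. The geometric sum in our constant $\eta_0$ comes from \cite{JJBA}. The chain \eqref{eq:chain} is the standard argument for stability under quadratic growth \cite{Sh}, \cite[Proposition 4.32]{BS}.

\emph{Contributions:} First, the three stages are replaced by direct comparisons: the estimate is compared with a reference parameter, and the learned price with an equilibrium price. Second, this removes the differentiability assumptions, the upper excitation bound and, for the aggregator, the growth condition. Third, the scope of the theorem is clarified. Its printed hypotheses place the true response both inside and outside the span of the basis, and Corollary~\ref{cor:main} treats both cases. In the second case, two constants must have the meaning that the proof in \cite{KRVM} gives them, since the bounds can fail with their printed definitions.

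\emph{Nomenclature}:
\begin{equation*}
\begin{array}{rl}
T,N,K,J & \text{hours, prosumers, basis size, samples}\\
\lam,\ \p & \text{market prices, offered prices}\\
\dd^\star,\ \ph & \text{total best response, basis}\\
g_a,\ \tilde g_a & \text{true and learned aggregator utility}\\
v_i & \text{optimal utility of prosumer } i\\
\p^s,\ \pe & \text{equilibrium price, learned price}\\
\|\cdot\|,\ \|\cdot\|_F & \text{Euclidean and Frobenius norms}
\end{array}
\end{equation*}

Section~\ref{sec:game} recalls the game, Section~\ref{sec:learn} proves the bounds, Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:concl} concludes. The least squares estimate is proved in the Appendix.

\section{Stackelberg Game Formulation}\label{sec:game}
Market prices satisfy $0<\lambda_t\le\lambda^{\max}$. The aggregator announces $\p\in\mathbb P=[0,p^{\max}]^T$, where $p^{\max}=\min_t\lambda_t$. In particular, $\|\lam-\p\|\le\|\lam\|\le\sqrt T\lambda^{\max}$.

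\subsection{The prosumer's problem}
Prosumer $i$ has a schedule $\x_i^0\ge0$, a parameter $u_i>0$ and a daily demand $W_i\in[0,a\sum_t x_{it}^0]$, where $a\ge1$. She maximizes
\begin{equation*}
g_{p_i}(\x,\p)=\p^\T(\x_i^0-\x)-u_i\|\x_i^0-\x\|^2
\end{equation*}
over the nonempty polytope
\begin{equation*}
\mathbb X_i=\{\x:\ \textstyle\sum_t x_t=W_i,\ 0\le\x\le a\x_i^0\}.
\end{equation*}
Let $v_i(\p)$ be the maximum, and let $\rho_i=\max_{\x\in\mathbb X_i}\|\x_i^0-\x\|$.

\begin{lemma}\label{lem:pros}
The maximizer $\x_i^\star(\p)$ is unique and Lipschitz in $\p$, and $v_i$ is $\rho_i$-Lipschitz.
\end{lemma}
\begin{proof}
Completing the square shows that $\x_i^\star(\p)$ is the projection of $\x_i^0-\p/(2u_i)$ onto $\mathbb X_i$, and projection onto a closed convex set is $1$-Lipschitz. The function $v_i$ is a maximum of affine functions of $\p$ whose slopes have norm at most $\rho_i$.
\end{proof}

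\subsection{The aggregator's problem}
With $\dd^0=\sum_i\x_i^0$ and $\dd^\star=\sum_i\x_i^\star$, the aggregator maximizes
\begin{equation*}
g_a(\p)=(\lam-\p)^\T(\dd^0-\dd^\star(\p))
\end{equation*}
over $\mathbb P$. By continuity, the set $\mathbb M^s$ of maximizers is nonempty and compact. Its elements are the equilibrium prices.

\section{Utility Bounds for Equilibrium Learning}\label{sec:learn}
\begin{assumption}\label{ass:basis}
The basis $\ph:\mathbb P\to\mathbb R^K$ is $L_\phi$-Lipschitz and satisfies $\|\ph\|\le\phi^{\max}$.
\end{assumption}

Fix any reference matrix $\Th^\star\in\mathbb R^{K\times T}$; the choice in \cite{KRVM} is the best $L^2(\mathbb P)$ fit to $\dd^\star$. By Lemma~\ref{lem:pros}, the residual $\bm\epsilon_m=\dd^\star-\Th^{\star\T}\ph$ is Lipschitz and bounded on $\mathbb P$. Let $L_m$ be a Lipschitz constant for it, and let $\|\bm\epsilon_m\|\le\emax$.

The algorithm of \cite{KRVM} queries prices $\p_r^j\in\mathbb P$ and records $\ph^j=\ph(\p_r^j)$ and $\dd^j=\dd^\star(\p_r^j)$. Given $0<m<1$, $\hat\Th^0=\Th_0$ and a symmetric $\bm\Pi^0=\bm\Pi_0\succ0$, it computes
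\begin{equation}\label{eq:rls}
\begin{aligned}
\mathbf k^j&=\bm\Pi^{j-1}\ph^j/(m+\ph^{j\T}\bm\Pi^{j-1}\ph^j),\\
\hat\Th^j&=\hat\Th^{j-1}+\mathbf k^j(\dd^{j\T}-\ph^{j\T}\hat\Th^{j-1}),\\
\bm\Pi^j&=m^{-1}(\mathbf I-\mathbf k^j\ph^{j\T})\bm\Pi^{j-1}.
\end{aligned}
\end{equation}
After $J$ samples it returns a maximizer $\pe$ over $\mathbb P$ of
\begin{equation*}
\tilde g_a(\p;\hat\Th^J)=(\lam-\p)^\T(\dd^0-\hat\Th^{J\T}\ph(\p)),
\end{equation*}
and the prosumers play $\x_i^\star(\pe)$. As in \cite{KRVM}, the analysis concerns a fixed sequence of samples. Only the lower half of the persistent excitation condition is needed: for some integer $M\ge0$ and some $\beta_0>0$,
\begin{equation}\label{eq:pe}
\sum_{j=k-M}^{k}\ph^j\ph^{j\T}\succeq\beta_0\mathbf I\quad\text{for all }k>M.
\end{equation}

\begin{theorem}\label{thm:rls}
Let $r_J=\|\Th^\star-\hat\Th^J\|_F$, and set
\begin{equation*}
\eta_0=\Big(\frac1{\beta_0}\sum_{l=0}^M m^{-l}\Big)^{1/2},\quad
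c_0=\|\bm\Pi_0^{-1/2}(\Th^\star-\Th_0)\|_F^2.
\end{equation*}
Under \eqref{eq:pe}, for every $J>M$,
\begin{equation}\label{eq:r}
r_J^2\le\eta_0^2\,\frac{(\emax)^2+(1-m)m^Jc_0}{1-m^{J-M}}.
\end{equation}
In particular, $\limsup_{J\to\infty}r_J\le\eta_0\emax$.
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Let $\p^s$ be a point of $\mathbb M^s$ nearest to $\pe$. This choice is implicit in \cite{KRVM}, where $\|\pe-\p^s\|$ is identified with $\dist(\pe,\mathbb M^s)$. The errors to be bounded are
\begin{align*}
\Delta_a&=|g_a(\p^s)-\tilde g_a(\pe;\hat\Th^J)|,\\
\Delta_i&=|v_i(\p^s)-v_i(\pe)|.
\end{align*}

\begin{assumption}\label{ass:qg}
There are $\delta>0$ and a neighborhood $\mathbb W$ of $\mathbb M^s$ such that
\begin{equation*}
g_a(\p)\le\max_{\mathbb P}g_a-\delta\dist(\p,\mathbb M^s)^2\quad\text{on }\mathbb P\cap\mathbb W,
\end{equation*}
and $\pe\in\mathbb W$.
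\end{assumption}

The growth condition is \cite[Assumption 6]{KRVM}. The requirement $\pe\in\mathbb W$ is assumed within the proof of \cite[Theorem 2]{KRVM}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:basis}, put
\begin{equation*}
E_J=\emax+\phi^{\max}r_J,\quad
\kappa_J=\|\lam\|(L_m+L_\phi r_J)+E_J.
\end{equation*}
Then, for every $J$,
\begin{equation}\label{eq:agg}
\Delta_a\le\|\lam\|E_J,\qquad g_a(\p^s)-g_a(\pe)\le2\|\lam\|E_J.
\end{equation}
If Assumption~\ref{ass:qg} also holds, then
\begin{equation}\label{eq:pro}
\Delta_i\le\rho_i\kappa_J/\delta.
\end{equation}
\end{theorem}
\begin{proof}
The prediction error
\begin{equation*}
\mathbf e=\dd^\star-\hat\Th^{J\T}\ph=\bm\epsilon_m+(\Th^\star-\hat\Th^J)^\T\ph
\end{equation*}
has norm at most $E_J$ and is $(L_m+L_\phi r_J)$-Lipschitz. Let
\begin{equation*}
h(\p)=\tilde g_a(\p;\hat\Th^J)-g_a(\p)=(\lam-\p)^\T\mathbf e(\p).
\end{equation*}
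Then $|h|\le\|\lam\|E_J$, and $h$ is $\kappa_J$-Lipschitz because
\begin{equation*}
h(\p)-h(\q)=(\lam-\p)^\T(\mathbf e(\p)-\mathbf e(\q))+(\q-\p)^\T\mathbf e(\q).
\end{equation*}
Since $\pe$ maximizes $\tilde g_a$ and $\p^s$ maximizes $g_a$,
\begin{equation}\label{eq:sand}
h(\p^s)\le\tilde g_a(\pe;\hat\Th^J)-g_a(\p^s)\le h(\pe).
\end{equation}
Thus $\Delta_a\le\max|h|$. The left inequality also reads $g_a(\p^s)-g_a(\pe)\le h(\pe)-h(\p^s)$, and \eqref{eq:agg} follows. With $D=\|\pe-\p^s\|$, Assumption~\ref{ass:qg} now gives
\begin{equation}\label{eq:chain}
\delta D^2\le g_a(\p^s)-g_a(\pe)\le h(\pe)-h(\p^s)\le\kappa_JD.
\end{equation}
Hence $D\le\kappa_J/\delta$, and $\Delta_i\le\rho_iD$ by Lemma~\ref{lem:pros}.
\end{proof}

The prosumers respond optimally, so \eqref{eq:agg} shows that the output is an $\epsilon$-Stackelberg solution with $\epsilon=2\|\lam\|E_J$. Substituting \eqref{eq:r} makes all the bounds explicit.

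It remains to express them in the constants of \cite{KRVM}. The theorem there concerns $\dd^\star\notin\operatorname{span}\ph$, while its proof and \cite[Assumption 4]{KRVM} write $\dd^\star=\Th_c^{\star\T}\ph$. The following setting includes both.

\begin{assumption}\label{ass:src}
The basis $\ph$ extends to a basis $\bar\ph$, possibly equal to $\ph$, with $\dd^\star=\Th_c^{\star\T}\bar\ph$ and $\|\Th_c^\star-\Th^\star\|_F\le\theta_r^{\max}$. Here coefficient matrices for $\ph$ are padded with zero rows. The function $\tilde g_a$, formed with $\bar\ph$, is $L_a$-Lipschitz on the product of $\mathbb P$ and a set containing $\Th_c^\star$ and all $\hat\Th^J$ with $J$ large. The functions $g_{p_i}$ on $\mathbb X_i\times\mathbb P$ and $\x_i^\star$ on $\mathbb P$ have Lipschitz constants $L_{p_i}$ and $L_i$.
\end{assumption}

For $\delta>0$ and $\eta,L_{\partial\phi}\ge0$, the tolerances of \cite{KRVM} are
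\begin{align*}
\epsilon_a&=L_a(CB+\theta_r^{\max}+\eta\emax),\\
\epsilon_{p_i}&=L_{p_i}(L_i+1)CB,
\end{align*}
where $C=\delta^{-1}+2\delta^{-1/2}L_a$ and
\begin{align*}
B={}&\sqrt T(\lambda^{\max}+p^{\max})(\eta\emax L_\phi+\theta_r^{\max}L_{\partial\phi})\\
&+(\eta\phi^{\max}+1)\emax.
\end{align*}
The estimates in \cite{KRVM} converge to a ball and not necessarily to a point, so its bounds as $J\to\infty$ concern upper limits.

\begin{corollary}[Theorem 2 of \cite{KRVM}]\label{cor:main}
Under \eqref{eq:pe} and Assumptions~\ref{ass:basis} and~\ref{ass:src},
\begin{equation}\label{eq:src}
\limsup_{J\to\infty}\Delta_a\le\epsilon_a,\qquad
\limsup_{J\to\infty}\Delta_i\le\epsilon_{p_i}
\end{equation}
in each of the following cases.
\begin{enumerate}
\item $\bar\ph=\ph$, as printed in \cite[Assumption 4]{KRVM}. Then both errors tend to zero, so \eqref{eq:src} holds for all values of the constants.
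\item $\bar\ph$ is any $L_{\partial\phi}$-Lipschitz extension, Assumption~\ref{ass:qg} holds with fixed $\delta$ for large $J$, and $\limsup r_J\le\eta\emax$. By Theorem~\ref{thm:rls}, the last condition holds for every $\eta\ge\eta_0$. In this case,
\begin{equation}\label{eq:sharp}
\begin{aligned}
\limsup\Delta_a&\le L_a(\theta_r^{\max}+\eta\emax),\\
\limsup\Delta_i&\le L_{p_i}B/\delta.
\end{aligned}
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
1) Take $\Th_c^\star$ as the reference matrix. Its residual is zero, so $E_J\to0$ by Theorem~\ref{thm:rls}. By \eqref{eq:agg}, $\Delta_a\to0$ and $g_a(\pe)\to\max g_a$. Compactness gives $\dist(\pe,\mathbb M^s)\to0$, and Lemma~\ref{lem:pros} gives $\Delta_i\to0$.

2) Since $g_a=\tilde g_a(\cdot\,;\Th_c^\star)$, we have $|h|\le L_a(\theta_r^{\max}+r_J)$, and \eqref{eq:sand} gives the first bound. Since $\bm\epsilon_m=(\Th_c^\star-\Th^\star)^\T\bar\ph$, we may take $L_m=\theta_r^{\max}L_{\partial\phi}$, so $\limsup\kappa_J\le B$. Also $\rho_i\le L_{p_i}$, because $g_{p_i}(\x,\cdot)$ has slope $\x_i^0-\x$ and $\mathbb P$ has nonempty interior. Now \eqref{eq:pro} gives the second bound. Finally, \eqref{eq:sharp} implies \eqref{eq:src} because $C\ge\delta^{-1}$.
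\end{proof}

When $\emax$, $L_a$ and $L_{p_i}$ are positive, the inequalities \eqref{eq:src} are strict. Then $\Delta_a\le\epsilon_a$ and $\Delta_i\le\epsilon_{p_i}$ for every sufficiently large $J$.

\begin{remark}\label{rem:const}
Constants: Every condition in case 2 is also used in the proof in \cite{KRVM}. That proof uses $L_{\partial\phi}$ as a bound on the Jacobian of the basis, although it is introduced as a Lipschitz constant of the partial derivatives. It uses $\eta\emax$ as a bound on the limiting parameter error, with the printed value
\begin{equation}\label{eq:eta}
\eta=\frac{\eta_0^2\sqrt{\beta_1\zeta}}{1-\sqrt m},\qquad
\zeta=\eta_0^2\,\lambda_{\max}(\bm\Pi_0^{-1}).
\end{equation}
Here $\beta_1\mathbf I$ bounds the sums in \eqref{eq:pe} from above, and $\lambda_{\max}(\cdot)$ is the largest eigenvalue. Since $\eta_0^2\beta_1\ge1$, this value is at least $\eta_0$ whenever $\zeta\ge1$. The derivation of \eqref{eq:eta} in \cite{KRVM} itself needs $\zeta\ge1$, as it bounds an empty product of transition matrices by $\sqrt\zeta$.
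\end{remark}

\begin{remark}
Generality: Theorems~\ref{thm:rls} and~\ref{thm:main} do not use Assumption~\ref{ass:src} or differentiability. They therefore cover the kinks that $\dd^\star$ can have where a demand constraint becomes active.
\end{remark}

\section{Examples}\label{sec:ex}
The following examples are not needed for the proof. They show that the conventions above cannot be dropped. In all of them the bases are polynomial and $\Th^\star$ is the best $L^2$ fit.

\emph{1) The value \eqref{eq:eta} is not valid for every $\bm\Pi_0$.} Let $T=N=1$, $\lambda=a=u_1=W_1=1$ and $x_1^0=1.1$. Then $d^\star=1$, $g_a=0.1(1-p)$, $v_1=0.1p-0.01$ and $p^s=0$. Quadratic growth holds on all of $\mathbb P$ with $\delta=0.1$. For $0<\alpha\le0.1$, take
\begin{equation*}
\ph=(1+\alpha p,\ p^2)^\T,\qquad\bar\ph=(1+\alpha p,\ p^2,\ p)^\T.
\end{equation*}
The residual has $L^2$ norm at most $\alpha$, and the Gram matrix of $\bar\ph$ has a positive definite limit as $\alpha\to0$. So we may take $\theta_r^{\max}$ and $\emax$ to be $O(\alpha)$.

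Let the samples alternate between $0$ and $\alpha$, which gives \eqref{eq:pe} with $M=1$. The initial value $\Th_0=(1,-1)^\T$ fits both samples exactly, so $\hat\Th^J=\Th_0$ for every $J$ and every $\bm\Pi_0$. Therefore
\begin{equation*}
\tilde g_a=(1-p)(0.1-\alpha p+p^2)\le0.1+p^2,
\end{equation*}
and $\tilde g_a\ge0.15$ at $p=1/2$. It follows that $\Delta_a\ge0.05$, $p^{\epsilon s}>0.2$ and $\Delta_1>0.02$. Now choose $\bm\Pi_0$ so large that \eqref{eq:eta} gives $\eta\le1$. The remaining constants in $\epsilon_a$ and $\epsilon_{p_1}$ stay bounded, so both tolerances are $O(\alpha)$. Both bounds fail for small $\alpha$.

\emph{2) The condition $\pe\in\mathbb W$ is needed.} In the same game, fix $\alpha$ and take $\eta=\eta_0$. Quadratic growth holds on $\mathbb W=(-w,w)$ with $\delta=0.1/w$. As $w\to0$, we get $\epsilon_{p_1}\to0$, while $\Delta_1>0.02$.

\emph{3) A bound on second derivatives cannot serve as $L_{\partial\phi}$.} Let $T=2$, $N=1$, $0<\alpha\le1/4$, $\lam=(1,\alpha)^\T$, $\x_1^0=(\alpha,\alpha)^\T$, $a=2$, $W_1=2\alpha$ and $u_1=1/4$. With $z=p_1-p_2$,
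\begin{equation*}
\dd^\star=(\alpha-z,\alpha+z)^\T,\quad v_1=z^2/2,\quad g_a=(1-\alpha-z)z.
\end{equation*}
Here $\p^s=(\alpha,0)^\T$, and $\delta=1/(4\alpha)$ works on all of $\mathbb P$, since
\begin{equation*}
g_a(\p^s)-g_a(\p)\ge\frac{\alpha-z}{4}\ge\frac{\|\p-\p^s\|^2}{4\alpha}.
\end{equation*}
Take $\phi=1$, $\bar\ph=(1,z)^\T$, $m=1/2$, $\Pi_0=1$, all samples at $\mathbf 0$, and $\Th_0=\Th^\star=(\alpha,\alpha)$. Then $\tilde g_a\equiv0$, and the admissible output $\pe=\mathbf 0$ has $\Delta_1=\alpha^2/2$. The partial derivatives of $\bar\ph$ are constant, so the printed definition allows $L_{\partial\phi}=0$. With $\emax=\sqrt2\alpha$, this gives $B=O(\alpha)$. We may take $L_{p_1}=O(\alpha)$ and $L_a,L_1=O(1)$, so $C=O(\sqrt\alpha)$. Thus $\epsilon_{p_1}=O(\alpha^{5/2})$, which is less than $\Delta_1$ for small $\alpha$.

\emph{4) The equilibrium must be selected.} Let $T=1$, $N=a=2$, $x_1^0=x_2^0=1$, $W_1=0$, $W_2=2$ and $\phi=1$. The model is exact, so $\epsilon_{p_1}=0$. Every price is an equilibrium, but $v_1(p)=p-u_1$ is not constant. Hence the prosumer's bound cannot hold for all equilibria at once.

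\section{Conclusion and Future Work}\label{sec:concl}
The utility bounds of \cite{KRVM} follow from the optimality of the least squares estimate and of the two prices. The aggregator's error depends only on the size of the prediction error. The prosumers' bounds also involve its Lipschitz constant and the growth constant. A natural next step is to replace \eqref{eq:pe} by a high-probability estimate for random samples, since inequality \eqref{eq:energy} below holds for every sample sequence.

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:rls}}
\subsubsection{The Estimate Is a Minimizer}
We include this classical fact for completeness. Put $\R_0=\bm\Pi_0^{-1}$ and $\R_j=m\R_{j-1}+\ph^j\ph^{j\T}$. If $\R_{j-1}\bm\Pi^{j-1}=\mathbf I$, then multiplying the three lines of \eqref{eq:rls} by $\R_j$ gives, in turn,
\begin{gather*}
\R_j\mathbf k^j=\ph^j,\qquad
\R_j\hat\Th^j=m\R_{j-1}\hat\Th^{j-1}+\ph^j\dd^{j\T},\\
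\R_j\bm\Pi^j=m^{-1}(\R_j-\ph^j\ph^{j\T})\bm\Pi^{j-1}=\mathbf I.
\end{gather*}
By induction these identities hold for all $j$, and so
\begin{equation*}
\R_J\hat\Th^J=m^J\R_0\Th_0+\sum_{j=1}^Jm^{J-j}\ph^j\dd^{j\T}.
\end{equation*}
These are the normal equations of the nonnegative quadratic
\begin{equation*}
F(\Th)=m^J\|\R_0^{1/2}(\Th-\Th_0)\|_F^2+\sum_{j=1}^Jm^{J-j}\|\dd^j-\Th^\T\ph^j\|^2,
\end{equation*}
whose quadratic part is $\tr(\Th^\T\R_J\Th)$.

\subsubsection{Comparison With the Reference Matrix}
Expanding $F$ about its minimizer $\hat\Th^J$ gives
\begin{equation}\label{eq:energy}
\begin{aligned}
\|\R_J^{1/2}(\Th^\star-\hat\Th^J)\|_F^2&=F(\Th^\star)-F(\hat\Th^J)\\
&\le F(\Th^\star)\le m^Jc_0+\frac{(\emax)^2}{1-m}.
\end{aligned}
\end{equation}
Multiply \eqref{eq:pe} by $m^{J-k}/\beta_0$ and sum over $M<k\le J$. Sample $j$ occurs only when $j\le k\le j+M$, so its total weight is at most $\eta_0^2m^{J-j}$. Hence
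\begin{equation*}
\eta_0^2\R_J\succeq\sum_{k=M+1}^Jm^{J-k}\,\mathbf I=\frac{1-m^{J-M}}{1-m}\,\mathbf I.
\end{equation*}
Substituting this into \eqref{eq:energy} proves \eqref{eq:r}. \hfill$\square$

\end{document}
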